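# From Trapping Sets Back to Cages: Converse Bounds for Large Girths and for Almost All Variable Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehghan and Banihashemi bounded the size of the smallest trapping sets of LDPC codes with variable degree $d$ and girth $2\gamma$ from above in terms of the cage order $n(d;\gamma)$. The known lower bounds are of Moore type and may be far smaller. We derive lower bounds in terms of $n(d;\gamma)$ itself, by turning trapping sets into regular graphs. Let $\gamma\ge5$, and consider trapping sets that contain a cycle and have fewer than $(d-2)\gamma$ unsatisfied checks. Their size exceeds $n(d;\gamma)/3$ for every $d\ge3$ once $\gamma\ge C(\ln d)^2$, and for every $\gamma$ when $d$ lies in a set of density one. For fixed $\gamma$ and $d$ in this set, the size is at least $(1-o(1))n(d;\gamma)$, which is attained when the number of unsatisfied checks is even. The bounds also apply to the sides of a cut in a cage. For each fixed $\gamma\ge5$, they show that the connectivity conjecture of Fu, Huang and Rodger and the cyclic connectivity conjectures of Lukoťka, Máčajová and Rajník hold for almost all degrees. They also show that, for fixed $\gamma\ge5$ and $\varepsilon>0$, cages have edge expansion proportional to their degree, outside a set of degrees of upper logarithmic density at most $\varepsilon$.

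## I. Introduction

The error floor of a low-density parity-check (LDPC) code is largely caused by small sets of variable nodes that leave few checks unsatisfied. A set of $a$ variable nodes with $b$ unsatisfied checks is an $(a,b)$ trapping set. Designers suppress small trapping sets by raising the variable degree $d$ or the girth $g=2\gamma$ of the Tanner graph. It is thus a basic question how large these two parameters force a trapping set to be.

The known lower bounds count the nodes of a tree inside the trapping set. Bounds of this kind were given by Hashemi and Banihashemi [2], by Amirzade and Sadeghi [3], and, in the language of multipoles, by Lukoťka, Máčajová and Rajník [4]. They are at most of the order of the Moore bound $M(d;\gamma)$.

The known upper bounds come from cages, the smallest regular graphs of given degree and girth. Chilappagari *et al.* [5] related cages to the failures of bit flipping. Dehghan and Banihashemi [1] showed that the smallest elementary codeword has weight exactly $n(d;\gamma)$, the order of a cage. They also modified cages to obtain trapping sets of about this size for small $b>0$, and found that these constructions matched the values known from computer search.

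Beyond small parameters, such constructions were known to be nearly optimal only when cages are close to the Moore bound. For fixed $d$, however, the best upper bounds on $n(d;\gamma)$ exceed $M(d;\gamma)$ by a factor exponential in $\gamma$, and for most fixed $\gamma$ they exceed it by a power of $d$ [6]. This left open whether a few unsatisfied checks could make a trapping set much smaller than every codeword.

In this work, we show that they cannot, if the girth is large or the degree avoids a set of density zero. No knowledge of the value of $n(d;\gamma)$ is needed. For $\gamma\ge5$, every $(a,b)$ trapping set that contains a cycle and has $b<(d-2)\gamma$ satisfies:

- $a>n(d;\gamma)/3$, if $\gamma\ge C(\ln d)^2$ or if $d$ belongs to a certain set $\mathcal D$ of density one;
- $a\ge n(d-o(d);\gamma)$, if $\gamma$ is fixed and $d\to\infty$;
- $a\ge(1-o(1))n(d;\gamma)$, if $\gamma$ is fixed and $d\to\infty$ in $\mathcal D$.

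These bounds cover elementary and non-elementary trapping sets. The threshold $(d-2)\gamma$ is sharp, since a shortest cycle is a $(\gamma,(d-2)\gamma)$ trapping set. For fixed $\gamma$ and most degrees in the sense of logarithmic density, we also treat all trapping sets with $b\le\delta da$, where $\delta$ is a small constant.

Each side of a cut in a cage defines a trapping set, so the results bear on three questions about cages.

- Fu, Huang and Rodger [7] conjectured that every $(d;\gamma)$-cage is $d$-connected. The published general bounds are $\lfloor d/2\rfloor+1$ for odd $\gamma\ge7$ [8], and of order $d^{1/3}$ for even $\gamma$ [9].
- It was conjectured in [4] that cages are cyclically $(d-2)\gamma$-edge-connected, and that every cycle-separating cut of this size cuts off a $\gamma$-cycle. This was proved there when $n(d;\gamma)\le2M(d;\gamma)-\gamma^2$.
- Eze and Jajcay [10] obtained expansion for cages of fixed degree, assuming that their orders stay close to the Moore bound.

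For each fixed $\gamma\ge5$, we prove the conjectures of [4] and [7] for almost all degrees. We also prove that cages are expanders for a set of degrees of lower logarithmic density arbitrarily close to one. Neither result assumes anything about the order of the cage.

For large girth, our technique joins three copies of a trapping set in a ring. It builds on the excision of trees (see [6]) and on the gluing of two copies of a fragment, which is standard in work on the connectivity of cages [7], [11]. For large degree, we first obtain a regular graph from a cover of the trapping set, in the way that pseudocodewords are realized in finite covers [12]. That graph is too large, but its existence limits how often the trapping set can be split along sparse cuts. This lets us find a regular subgraph by Tutte's factor theorem.

Section II contains definitions and the known results that we use. Section III derives the lower bounds and applies them to the smallest trapping sets and to cages. Section IV concludes the paper, and two auxiliary facts are proved in the appendix.

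## II. Preliminaries

### A. Definitions and notations

Graphs are finite, nonempty and simple unless stated otherwise. We write $|G|$ for the number of nodes of $G$. For disjoint node sets $A$ and $A'$, the number of edges inside $A$ is $e(A)$, the number between $A$ and $A'$ is $e(A,A')$, and the set of edges leaving $A$ is $\partial A$.

Throughout, $d\ge3$ and $\gamma\ge5$, and we put $\ell=\lfloor(\gamma-1)/2\rfloor$. (The cases $\gamma=3,4$ are treated in [4].) All Tanner graphs have variable degree $d$ and girth at least $g=2\gamma$.

A set of $a\ge1$ variable nodes is an *$(a,b)$ trapping set* (TS) if exactly $b$ check nodes have an odd number of neighbors in it. It *contains a cycle* if the subgraph formed by the set and its neighboring checks does. It is *elementary* if no check has more than two neighbors in it. It is a *leafless elementary* TS (LETS) if, in addition, each of its nodes is adjacent to at least two satisfied checks.

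We denote by $\mathcal T^b(d;g)$ the smallest size of a TS with $b$ unsatisfied checks that contains a cycle, and by $\mathcal T^b_{LETS}(d;g)$ the smallest size of such a LETS. Every LETS contains a cycle, so $\mathcal T^b\le\mathcal T^b_{LETS}$. If $d$ is even, then $b$ is necessarily even.

A *partial $(d;\gamma)$-graph*, or simply a *partial graph*, is a graph with maximum degree at most $d$ and no cycle shorter than $\gamma$. These correspond to the multipoles of [4]. For a node set $A$ of a partial graph $G$, we put
$$\operatorname{def}(A)=\sum_{v\in A}(d-\deg v),\qquad \beta(G)=\operatorname{def}(V(G)),$$
and call $\beta(G)$ the *deficiency* of $G$. The average degree of $G$ is $d-\beta(G)/|G|$.

"Density" means natural density, and "almost all" means density one. The upper and lower *logarithmic densities* of a set $\mathcal E$ of integers are the limit superior and limit inferior of $(\ln X)^{-1}\sum_{d\in\mathcal E,\,d\le X}1/d$.

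### B. Background on cages and factors

A *$(d;\gamma)$-cage* is a $d$-regular graph of girth $\gamma$ with the least possible number $n(d;\gamma)$ of nodes. We write $n(d)$ when $\gamma$ is understood. The following results are used.

**(K1)** [13], [6]. Every $d$-regular graph of girth at least $\gamma$ has at least $n(d;\gamma)$ nodes, and $n(d;\gamma)\le4\sum_{i=1}^{\gamma-2}(d-1)^i\le d^\gamma$. A cage has diameter at most $\gamma$. (Otherwise two distant nodes could be deleted and their neighborhoods joined by a matching.)

**(K2)** [14]. We have $n(d;\gamma)\le n(d+2;\gamma)$. (Cages are 2-connected [7], so they have a 2-factor, which can be deleted.)

**(K3)** [15]. A graph of girth at least $\gamma$ and average degree $x\ge2$ has at least $(x-1)^\ell$ nodes.

**(K4)** [16]. A graph $H$ has an $r$-regular spanning subgraph if and only if, for all disjoint node sets $S$ and $T$,
$$r|S|-r|T|+\sum_{v\in T}\deg_{H-S}(v)\ge q(S,T).$$
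Here $q(S,T)$ is the number of components $K$ of $H-(S\cup T)$ for which $r|K|+e(K,T)$ is odd.

**(K5)** [17], based on [18]; see also [19, Theorem 1.1]. Let $r\ge2$, and let $H$ be a $(3r-2)$-edge-connected bipartite multigraph. Let $f$ be an integer function on its nodes whose sums over the two sides are congruent modulo $r$. Then $H$ has a spanning subgraph in which every node $v$ has degree congruent to $f(v)$ modulo $r$.

## III. From Trapping Sets to Cages: Derivation of Lower Bounds

The main idea is to convert a TS into a regular graph of girth at least $\gamma$ without adding many nodes, and then to apply (K1). We first pass from Tanner graphs to partial graphs.

**Lemma 1.** *An $(a,b)$ TS exists in some Tanner graph if and only if there is a partial graph with $a$ nodes and deficiency $b$. A partial graph of minimum degree at least two gives a LETS.*

*Proof.* Given a TS, pair up the neighbors that each check node has in it, leaving one unpaired if their number is odd. Take the pairs as edges. The resulting graph has deficiency $b$. Each edge of the Tanner graph is used by at most one pair, so a cycle of length $j\ge2$ gives a closed trail of length $2j$ in the Tanner graph. Hence $j\ge\gamma$.

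Conversely, given a partial graph, subdivide every edge by a check node and attach $d-\deg v$ check nodes of degree one to each node $v$. ∎

We use Lemma 1 in both directions without further mention. A TS that contains a cycle has $a\ge\gamma$, so the next lemma applies to it whenever $b<(d-2)\gamma$.

**Lemma 2.** *Let $G$ be a partial graph with $a\ge\gamma$ nodes and deficiency $b\le(d-2)\gamma$. If $G$ is not a $\gamma$-cycle, then $b\le\frac45(d-2)a$ and $a\ge((d+3)/5)^\ell$.*

*Proof.* If $G$ has $m$ edges, then $2(m-a)=(d-2)a-b\ge(d-2)(a-\gamma)$. If $a=\gamma$, then $G$ has a cycle, and so it is a $\gamma$-cycle. Therefore $a>\gamma$ and $m>a$.

It follows that $G$ contains two cycles with at most one common node, or three internally disjoint paths with the same ends. In both cases $a\ge3\gamma/2-1\ge5\gamma/4$. This gives the first inequality. The average degree is then at least $(d+8)/5$, and (K3) gives the second. ∎

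### A. Large girth

**Theorem 1.** *There is an absolute constant $\gamma_0$ with the following property. If $\gamma\ge\gamma_0$ and $db\le2^{\sqrt\gamma/3}$, then every $(a,b)$ TS satisfies $a\le\gamma b$ or $a>n(d;\gamma)/3$.*

*Proof.* Let $G$ be a partial graph with deficiency $b$ and $a>\gamma b$ nodes. By (K1), we may assume $b\ge1$. Put $L=\lfloor\sqrt\gamma\rfloor$. All estimates below hold for large $\gamma$, uniformly in $d$ and $b$.

*Step 1: separating the deficient nodes.* Let $R$ initially be the set of nodes of degree less than $d$, so that $|R|\le b$. An *ear* is a path of length at most $L$ in $G-R$, possibly a single node, whose ends are joined to $R$ by two different edges. As long as an ear exists, add its nodes to $R$.

Each step adds at most $L+1$ nodes and increases $e(R)-|R|$ by at least one. After $2b$ steps, we would have $|R|\le(2L+3)b$ and $e(R)\ge|R|+b$. Applying (K3) to $G[R]$ would then give
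$$(2L+3)b\ge\Big(1+\frac2{2L+3}\Big)^\ell=e^{(1/2+o(1))\sqrt\gamma},$$
contrary to the bound on $b$. So the process stops with $|R|\le(2L+3)b$.

Let $H=G-R$, and let $P$ be the set of nodes of $H$ with a neighbor in $R$. Since there is no ear, the nodes of $P$ have degree $d-1$ in $H$ and pairwise distance greater than $L$. All other nodes of $H$ have degree $d$. Moreover,
$$|P|\le(2L+3)db\le2^{L/2-3},\qquad |H|>(\gamma-2L-3)b.$$

*Step 2: excising a distant tree.* The average degree $x$ of $H$ is $d(1-O(\gamma^{-1/2}))$. Thus $x-1\ge(d-1)^{0.9}$, and (K3) gives $|H|\ge(d-1)^{0.4\gamma}$. The number of nodes within distance $\gamma/3+L$ of $P$ is at most
$$2|P|(d-1)^{\gamma/3+L}\le(d-1)^{\gamma/3+2L}<|H|.$$
Choose a node $z$ farther than this from $P$. The ball of radius $\lfloor L/2\rfloor$ around $z$ induces a tree, and all its nodes have degree $d$ in $H$. We can therefore choose a subtree $T$ with $|P|+2$ nodes, all within distance $\lfloor L/2\rfloor-1$ of $z$.

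Let $H'=H-T$, and let $Q$ be the set of nodes of $H'$ adjacent to $T$. Then $|Q|=(d-2)(|P|+2)+2>|P|$. The difference $|Q|-|P|$ is even: this is immediate for odd $d$, and for even $d$ the number $|P|=\beta(H)$ is even.

In $H'$, the nodes of $P\cup Q$ have degree $d-1$ and all others have degree $d$. Two nodes of $Q$ are joined through $T$ by a path of length at most $L$. Hence distances in $H'$ between distinct nodes satisfy
$$\operatorname{dist}(P,P)>L,\qquad\operatorname{dist}(P,Q)>\gamma/3,\qquad\operatorname{dist}(Q,Q)\ge\gamma-L.\tag{1}$$

*Step 3: joining three copies.* Partition $Q$ into $Q^0$, $Q^+$ and $Q^-$ with $|Q^0|=|P|$ and $|Q^+|=|Q^-|$. Take three copies of $H'$, indexed modulo 3. For each $i$, add a perfect matching from $P$ in copy $i$ to $Q^0$ in copy $i+1$, and another from $Q^+$ in copy $i$ to $Q^-$ in copy $i+1$. The resulting graph is $d$-regular.

Consider a cycle that uses $s\ge1$ new edges. New edges join different copies, so $s\ge2$. Deleting them leaves $s$ paths, each joining two distinct nodes of $P\cup Q$ within one copy. By (1), each path has length at least $L$. If one of them has both ends in $Q$, then the cycle has length at least $(\gamma-L)+L=\gamma$.

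Suppose that no path has both ends in $Q$. Every new edge has an end in $Q$. Counting these ends shows that each path and each new edge of the cycle has exactly one end in $Q$. If $s\ge3$, the cycle is longer than $\gamma$ by (1). If $s=2$, both new edges join the same two copies, say $i$ and $i+1$. Because there are three copies, both edges run from $P$ in copy $i$ to $Q$ in copy $i+1$. The path in copy $i+1$ then has both ends in $Q$, a contradiction.

The new graph thus has girth at least $\gamma$, and $n(d;\gamma)\le3|H'|<3a$. ∎

### B. Large variable degree

For large $d$, we remove the factor 3 by lowering the degree slightly. We begin with a weaker bound.

**Lemma 3.** *Let $0<\eta\le1/100$, and let $G$ be a partial $(d;\gamma)$-graph of minimum degree at least $D$. For every integer $r$ with $3\le r\le(1-2\eta)D$,*
$$n(r;\gamma)\le\frac{14d}{\eta^2r}\,|G|.$$

*Proof.* In the bipartite double cover of $G$, take an inclusion-minimal nonempty set $A$ with $|\partial A|\le\eta D$. Let $H$ be the subgraph that it induces. Then $H$ is bipartite, has girth at least $\gamma$, and has minimum degree at least $(1-\eta)D$. For a partition of $A$ into nonempty sets $A_1$ and $A_2$, minimality gives
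$$2\eta D<|\partial A_1|+|\partial A_2|\le\eta D+2e(A_1,A_2).$$
So the edge-connectivity of $H$ exceeds $\eta D/2$.

Put $\mu=\lceil6/\eta\rceil$ and $m=\lceil\mu/\eta\rceil$, so that $m+\mu\le7/\eta^2$. Replacing every edge of $H$ by $\mu$ parallel edges gives a $3r$-edge-connected multigraph. Apply (K5) to it with $f(v)=-m\deg_H(v)$, and add $m$ to the multiplicity chosen for each edge of $H$. We obtain integers $y_e\in[m,m+\mu]$ and integers $x_v$ such that
$$\sum_{e\ni v}y_e=rx_v\quad\text{for every node }v.$$
The degree bounds give
$$m+\mu\le m(1+\eta)\le m\,\frac{1-\eta}{1-2\eta}\le x_v\le\frac{7d}{\eta^2r}.$$

Now take $x_v$ copies of each node $v$ and $y_e$ copies of each edge $e$. At $v$, list the $rx_v$ incident edge copies so that copies of the same edge are consecutive, and assign them cyclically to the copies of $v$. Each copy of $v$ receives $r$ edges. No two of these are copies of the same edge, since $y_e\le x_v$.

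Every cycle of the resulting $r$-regular graph therefore projects to a closed non-backtracking walk in $H$, and so has length at least $\gamma$. The lemma follows from (K1) and $|H|\le2|G|$. ∎

The next theorem is the general form of the bound for large degree.

**Theorem 2.** *Let $0<\eta\le1/100$ and $\kappa=\eta^{20\log_2(1/\eta)}$, and suppose that $\eta d>\gamma\log_2d$. Let $N\ge1/\kappa$ be an integer such that every partial $(d;\gamma)$-graph with at most $N$ nodes has average degree at most $\eta d$. Then every $(a,b)$ TS with*
$$b<(1-\eta)da\quad\text{and}\quad b\le\kappa dN$$
*satisfies $a\ge n(r;\gamma)$ for every integer $r$ with $d/2\le r\le(1-4\eta)d$.*

*Proof.* Call a partial graph *dense* if its average degree exceeds $\eta d$, and *thick* if its minimum degree is at least $(1-\eta)d$. Thick graphs are dense, and dense graphs have more than $N$ nodes. A partial graph $F$ is dense exactly when $\beta(F)<(1-\eta)d|F|$.

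Suppose, for a contradiction, that $G_0$ is dense, $\beta(G_0)\le\kappa dN$ and $|G_0|<n(r)$.

*Step 1: peeling.* We claim that if $d\le B'\le\eta dN/3$, then every dense $F$ with $\beta(F)\le B'$ has a thick subgraph of deficiency at most $3B'/\eta$.

Repeatedly delete a node whose current degree is less than $(1-\eta)d$. Let $m=\lfloor2B'/(\eta d)\rfloor+1$, so that $m\le N<|F|$. Suppose that $m$ nodes are deleted, and let $R$ be the set of the first $m$. Summing their deficiencies at the time of deletion gives
$$\eta dm<B'+e(R)\le B'+\eta dm/2,$$
contrary to the choice of $m$. So at most $2B'/(\eta d)$ nodes are deleted. Each deletion raises the deficiency by at most $d$, and the claim follows.

*Step 2: finding a subgraph without sparse cuts.* Put $\Lambda=\eta^{-5}$ and $B_j=\Lambda^j\kappa dN$. By Step 1, $G_0$ has a thick subgraph $G_1$ with $\beta(G_1)\le B_1$. Given $G_j$, let $G_{j+1}$ be a thick subgraph of it with at most $|G_j|/2$ nodes and deficiency at most $B_{j+1}$, if one exists. Lemma 3 with $D=(1-\eta)d$ gives
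$$n(r)\le28\eta^{-2}|G_j|<28\eta^{-2}2^{1-j}n(r).$$
Thus $2^{j+1}\le\eta^{-4}$, which implies $\Lambda^{j+1}\kappa\le1$. The process therefore stops at some $G=G_j$. With $B=B_j$, we have
$$\beta(G)\le B,\qquad d\le B\le\eta^5dN.$$
Since the process has stopped, Step 1 with $B'=\eta\Lambda B/3$ shows that every subgraph $F$ of $G$ with $|F|\le|G|/2$ satisfies
$$\beta(F)\ge\min\{(1-\eta)d|F|,\ \eta\Lambda B/3\}.\tag{2}$$

*Step 3: the factor condition.* Call a subgraph $H$ of $G$ *admissible* if $|H|$ is even, its minimum degree is at least $(1-2\eta)d$, and $\beta(H)\le12B/\eta^2$. Fix an admissible $H$, and let $\operatorname{def}$, $\partial$ and $e$ refer to it.

Let $0<|A|\le|H|/2$, and let $w$ be the right side of (2) for $F=H[A]$. Then $\operatorname{def}(A)+|\partial A|\ge w\ge(1-\eta)d$, while
$$\operatorname{def}(A)\le\min\{2\eta d|A|,\ 12B/\eta^2\}\le\frac{2\eta}{1-\eta}\,w.$$
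Hence $|\partial A|\ge\frac{1-3\eta}{1-\eta}w$, and so
$$\operatorname{def}(A)\le3\eta|\partial A|\quad\text{and}\quad|\partial A|\ge d/2.\tag{3}$$

For disjoint node sets $S$ and $T$, let $U=V(H)\setminus(S\cup T)$ and
$$\Phi(S,T)=2e(S)+2e(T)+e(S\cup T,U).$$
Put $\theta=1-r/d\in[4\eta,1/2]$. We have $d|S|=2e(S)+e(S,T)+e(S,U)+\operatorname{def}(S)$, and similarly for $T$. The left side of the inequality in (K4) therefore equals
$$(1-\theta)\big(2e(S)+e(S,U)\big)+\theta\big(2e(T)+e(T,U)\big)-(1-\theta)\big(\operatorname{def}(T)-\operatorname{def}(S)\big).$$
This is at least $4\eta\Phi(S,T)-|\operatorname{def}(T)-\operatorname{def}(S)|$.

By (3), every cut of $H$ has at least $d/2$ edges. If $S\cup T\ne\emptyset$, this gives $q(S,T)\le2\Phi(S,T)/d\le\eta\Phi(S,T)$. Also $q(\emptyset,\emptyset)=0$, because $H$ is connected and has even order.

Since $|H|<n(r)$, the graph $H$ has no $r$-regular spanning subgraph. By (K4), every admissible $H$ thus has disjoint sets $S$ and $T$ with
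$$|\operatorname{def}(T)-\operatorname{def}(S)|>3\eta\,\Phi(S,T).\tag{4}$$

*Step 4: a balanced bipartite admissible subgraph.* Let $H_1$ be $G$, with one node deleted if $|G|$ is odd. It is admissible, with $\beta(H_1)\le2B$ and $|H_1|\ge N$. Take $S$ and $T$ satisfying (4) in $H_1$. Then $\Phi(S,T)<2B/(3\eta)$. Moreover $|S\cup T|>|H_1|/2$, since otherwise (3) with $A=S\cup T$ would contradict (4).

Let $F$ be the bipartite graph on $S\cup T$ formed by the edges between $S$ and $T$. It has more than $N/2$ nodes, and
$$\beta(F)=\operatorname{def}(S\cup T)+\Phi(S,T)\le2B/\eta\le\eta dN/3.$$
So $F$ is dense. By Step 1, it has a thick subgraph $F'$ with $\beta(F')\le6B/\eta^2$.

Let $X$ and $Y$ be the sides of $F'$, where $|X|\ge|Y|$. Then $|X|>N/2$, and
$$t:=|X|-|Y|\le\beta(F')/d\le12\eta^3|X|.$$
Delete a uniformly random set of $t$ nodes from $X$. The probability that a given node of $Y$ loses at least $s=\lceil\eta d\rceil$ neighbors is at most
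$$\binom ds(12\eta^3)^s\le(12e\eta^2)^s\le2^{-\eta d}<d^{-\gamma}.$$
Since $|Y|<n(r)\le d^\gamma$, there is an outcome in which every node of $Y$ loses fewer than $\eta d$ neighbors. The remaining graph $H_2$ has sides of equal size and deficiency at most $\beta(F')+dt\le12B/\eta^2$. It is therefore admissible.

*Step 5: the contradiction.* Now let $X$ and $Y$ denote the sides of $H_2$, and work in $H_2$. Put
$$\chi(A)=\operatorname{def}(A\cap X)-\operatorname{def}(A\cap Y).$$
The sides have equal size, so $\chi(V(H_2))=0$. Applying (3) to the smaller of $A$ and its complement gives $|\chi(A)|\le3\eta|\partial A|$ for every $A$.

Given disjoint $S$ and $T$, let $A_1=(T\cap X)\cup(S\cap Y)$ and $A_2=(S\cap X)\cup(T\cap Y)$. Then
$$\operatorname{def}(T)-\operatorname{def}(S)=\chi(A_1)-\chi(A_2),\qquad\Phi(S,T)=|\partial A_1|+|\partial A_2|.$$
So no pair $S,T$ satisfies (4) in $H_2$, which contradicts Step 3. ∎

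To replace $n(r;\gamma)$ by $n(d;\gamma)$, we use the fact that a monotone function of polynomial growth can jump only rarely. Put $\eta_d=\exp(-(\ln d)^{1/3})$. For $0<\lambda<1$, let $r_\lambda(d)$ be the largest integer at most $\lambda d$ with the same parity as $d$. The following is proved in the appendix.

**Fact 1.** *(i) There is a set $\mathcal D$ of density one such that, for each $d\in\mathcal D$, some integer $r\in[d/2,(1-4\eta_d)d]$ satisfies $n(r;\gamma)\ge(1-2/\ln d)\,n(d;\gamma)$ for all $5\le\gamma\le(\ln d)^3$.*

*(ii) For fixed $\gamma$, $\lambda\in(0,1)$ and $t>0$, the set of $d$ with $n(d;\gamma)>e^t\,n(r_\lambda(d);\gamma)$ has upper logarithmic density at most $4\gamma\ln(1/\lambda)/t$.*

We discard finitely many elements of $\mathcal D$, so that its members exceed all the absolute thresholds used below.

**Theorem 3.** *(i) Let $d$ be sufficiently large and $5\le\gamma\le(\ln d)^3$. Every $(a,b)$ TS with $b\le d^2$ and $b<(1-\eta_d)da$ satisfies $a\ge n(r;\gamma)$ for all integers $r\in[d/2,(1-4\eta_d)d]$. If $d\in\mathcal D$, it satisfies*
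$$a\ge(1-2/\ln d)\,n(d;\gamma).$$

*(ii) For every $\gamma\ge5$ and $\varepsilon>0$, there are $\delta>0$ and a set of degrees $d$ of lower logarithmic density at least $1-\varepsilon$ for which every $(a,b)$ TS with $b\le\delta da$ satisfies*
$$a\ge(1-\varepsilon)\,n(d;\gamma).$$

*Proof.* (i) Apply Theorem 2 with $\eta=\eta_d$ and $N=\lfloor(\eta d-1)^2\rfloor$, which is allowed by (K3). Here $\kappa=d^{-o(1)}$, so $\kappa dN=d^{3-o(1)}\ge d^2$. The last assertion follows from Fact 1(i).

(ii) Choose $\eta\le1/100$ small, and then $t$ large, so that
$$\frac{4\gamma}{\varepsilon}\ln\frac1{1-4\eta}\le\frac\varepsilon2,\qquad\frac{4\gamma}t\ln\frac4\eta\le\frac\varepsilon2.$$
Put $r=r_{1-4\eta}(d)$ and $r'=r_{\eta/4}(d)$. By Fact 1(ii), the degrees with
$$n(r)\ge e^{-\varepsilon}n(d)\quad\text{and}\quad n(r')\ge e^{-t}n(d)$$
have lower logarithmic density at least $1-\varepsilon$. Let $d$ be a sufficiently large such degree, so that $r\ge d/2$ and $r'\ge\eta d/5$.

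A partial graph of average degree greater than $\eta d$ has a subgraph of minimum degree at least $\eta d/2$. By Lemma 3 applied with $r'$, it has at least $\eta^3n(r')/70\ge2c\,n(d)$ nodes, where $c=\eta^3e^{-t}/140$. So Theorem 2 applies with $N=\lceil c\,n(d)\rceil$.

Take $\delta=\kappa c$. If $b\le\delta da$ and $a<n(d)$, then $b\le\kappa dN$ and $b<(1-\eta)da$. Hence $a\ge n(r)\ge(1-\varepsilon)n(d)$. ∎

### C. The size of the smallest trapping sets

We compare the lower bounds with the following extension of the constructions in [1]; see also [4, Proposition 13]. Its proof is in the appendix.

**Fact 2.** *Suppose that $n(d;\gamma)\ge4d\gamma$ and $0\le b<(d-2)\gamma$, with $b$ even if $d$ is even. Then $\mathcal T^b_{LETS}(d;2\gamma)<2n(d;\gamma)$. If $b$ is even or $b\ge d-2$, then $\mathcal T^b_{LETS}(d;2\gamma)\le n(d;\gamma)+1$.*

**Corollary 1.** *There is an absolute constant $C$ such that the following hold for all $0\le b<(d-2)\gamma$, with $b$ even if $d$ is even.*

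*(i) If $\gamma\ge C(\ln d)^2$, or if $d\in\mathcal D$ and $\gamma\ge5$ is arbitrary, then*
$$\tfrac13\,n(d;\gamma)<\mathcal T^b(d;2\gamma)\le\mathcal T^b_{LETS}(d;2\gamma)<2\,n(d;\gamma).$$

*(ii) For fixed $\gamma\ge5$ and all sufficiently large $d$,*
$$\mathcal T^b(d;2\gamma)\ge n(\lfloor(1-4\eta_d)d\rfloor;\gamma).$$

*(iii) For fixed $\gamma\ge5$ and $d\to\infty$ in $\mathcal D$, we have $\mathcal T^b(d;2\gamma)\ge(1-o(1))n(d;\gamma)$, uniformly in $b$. If $b$ is even or $b\ge d-2$, then both $\mathcal T^b(d;2\gamma)$ and $\mathcal T^b_{LETS}(d;2\gamma)$ equal $(1+o(1))n(d;\gamma)$.*

*Proof.* Consider an $(a,b)$ TS that contains a cycle.

If $\gamma\ge C(\ln d)^2$ with $C$ large, then $\gamma\ge\gamma_0$ and $db\le d^2\gamma\le2^{\sqrt\gamma/3}$. Lemma 2 gives $a\ge((d+3)/5)^\ell>d\gamma^2\ge\gamma b$. So $a>n(d;\gamma)/3$ by Theorem 1.

If $d$ is large and $\gamma\le(\ln d)^3$, then $b\le d^2$, and Lemma 2 gives $b\le\frac45da<(1-\eta_d)da$. So Theorem 3(i) applies.

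For large $d$, these two ranges cover every $\gamma\ge5$. In both ranges $n(d;\gamma)\ge(d-1)^\ell\ge4d\gamma$, and Fact 2 gives the upper bounds. ∎

**Remark 1.** Both restrictions on the TS are needed. A single variable node is a $(1,d)$ TS without a cycle, and at $b=(d-2)\gamma$ the value of $\mathcal T^b(d;2\gamma)$ drops to $\gamma$.

### D. Connectivity and expansion of cages

A node set $A$ of a cage induces a partial graph of deficiency $|\partial A|$, so the preceding theorems apply to it.

Call a set $Z$ of at most $(d-2)\gamma$ edges of a cage an *exceptional cut* if its deletion leaves two components that contain cycles, and $Z$ is not the boundary of a $\gamma$-cycle. Conjectures 1 and 2 of [4] together state that no cage has an exceptional cut.

**Corollary 2.** *(i) If $d\in\mathcal D$ and $5\le\gamma\le(\ln d)^3$, then every $(d;\gamma)$-cage is $d$-connected and has no exceptional cut. In particular, for each fixed $\gamma\ge5$, the conjectures of [4] and [7] hold for almost all degrees.*

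*(ii) For every $\gamma\ge5$ and $\varepsilon>0$, there are $\delta>0$ and a set of degrees $d$ of lower logarithmic density at least $1-\varepsilon$ for which every $(d;\gamma)$-cage satisfies*
$$|\partial A|\ge\delta d|A|\quad\text{whenever }|A|\le n(d;\gamma)/2.$$

*(iii) If $\gamma\ge C(\ln d)^2$ and a $(d;\gamma)$-cage has an exceptional cut, then each of the two components has more than a third of the nodes, and $n(d;\gamma)<3\gamma(d-1)^{\gamma/2}$.*

*Proof.* Write $n=n(d;\gamma)$. Note that the node sets of the two components left by an exceptional cut induce graphs that satisfy the hypotheses of Lemma 2.

(i) By Theorem 3(i), every nonempty $A$ with $|A|\le n/2$ and $|\partial A|\le d^2$ satisfies
$$|\partial A|\ge(1-\eta_d)d|A|.\tag{5}$$
For the smaller component of an exceptional cut, this contradicts Lemma 2.

Now suppose that a set $S$ of fewer than $d$ nodes disconnects the cage, and let $A$ be a smallest component. Then $2\le|A|\le n/2$ and $|\partial A|\le d|S|\le d^2$. By (5), some two nodes of $A$ together send at least $2(1-\eta_d)d$ edges to $S$. They have at least two common neighbors in $S$. This gives a 4-cycle, a contradiction.

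(ii) Apply Theorem 3(ii), assuming without loss of generality that $\varepsilon<1/2$.

(iii) As in the proof of Corollary 1, Lemma 2 and Theorem 1 show that both components have more than $n/3$ nodes. If $A$ is one of them, then $|A|(n-|A|)>2n^2/9$.

By (K1), every node of $A$ is joined to every node outside $A$ by a path of length at most $\gamma$. Such a path leaves $A$ along an edge of $\partial A$. At most $\sum_{j\le\gamma}j(d-1)^{j-1}\le2\gamma(d-1)^{\gamma-1}$ of these paths use a given directed edge. Hence $2n^2/9<2\gamma^2(d-1)^\gamma$. ∎

## IV. Conclusion

We showed that the cage order governs the smallest trapping sets that contain a cycle and have fewer than $(d-2)\gamma$ unsatisfied checks. For every degree and large girth, it determines their size within an absolute constant factor. For fixed girth and almost all degrees, it determines their size asymptotically when $b$ is even or $b\ge d-2$. The same bounds give connectivity and expansion results for cages whose orders are unknown.

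The results are asymptotic. Their thresholds are too large to add entries to the tables of [1], and they give no new estimate of $n(d;\gamma)$. It remains open whether the factor 3 can be lowered for a fixed degree, and whether the exceptional degrees can be eliminated. In particular, the conjectures of [4] and [7] are not settled here for all parameters.

## V. Appendix

**Proof of Fact 1.** (i) Let $X$ be a large power of two, and let $h$ be the least even integer with $h\ge8\eta_XX$. For $X<d\le2X$, the integer $r=d-h$ lies in $[d/2,(1-4\eta_d)d]$.

For each $\gamma$, the numbers $\ln(n(d;\gamma)/n(d-h;\gamma))$ are nonnegative by (K2). Their sum over $X<d\le2X$ telescopes, and by (K1) it is at most $h\gamma\ln(2X)$. So the number of $d\in(X,2X]$ for which one of them exceeds $1/\ln X$, for some $\gamma\le(\ln2X)^3$, is at most $h(\ln2X)^8=o(X)$.

Let $\mathcal D$ consist of the remaining $d$, over all such $X$. It has density one, and $e^{-1/\ln X}\ge1-2/\ln d$ for $X<d\le2X$.

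(ii) Fix a parity. Let $\varphi(x)=\ln n(m;\gamma)$, where $m$ is the largest integer of that parity not exceeding $x$, and let $\varphi(x)=0$ if $m<3$. By (K2), $\varphi$ is nondecreasing. By (K1),
$$\int_1^X\big(\varphi(x)-\varphi(\lambda^2x)\big)\frac{dx}x=\int_{\lambda^2X}^X\varphi(x)\frac{dx}x\le2\gamma\ln(1/\lambda)\ln X.$$
Let $d$ be a large member of the set in question with the chosen parity. Since $\lambda^2(d+1)\le\lambda d$, we have $\varphi(x)-\varphi(\lambda^2x)>t$ on $[d,d+1)$. Each parity thus contributes upper logarithmic density at most $2\gamma\ln(1/\lambda)/t$. ∎

**Proof of Fact 2.** Write $n=n(d;\gamma)$. We start from one of three partial graphs.

- For even $b$, take a cage.
- For odd $b\ge d-2$, subdivide one edge of a cage. This gives $n+1$ nodes and deficiency $d-2$.
- For any other odd $b$, take two cages and delete one node from each. Join a new node to $(d-1)/2$ of the exposed neighbors in each cage, and match the remaining exposed neighbors across the two cages. This gives $2n-1$ nodes and deficiency one. Every new cycle uses at least two new edges and a path of length at least $\gamma-2$ between exposed neighbors in one cage, so it has length at least $\gamma$.

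In each case the minimum degree is at least two, and at most one node has degree less than $d$. The deficiency is at most $b$ and has the same parity as $b$.

A maximal matching among the nodes of degree $d$ has at least $(dn/2-d)/(2d)\ge d\gamma/2$ edges. Deleting a suitable number of these edges raises the deficiency to $b$ and keeps the minimum degree at least two. Lemma 1 then gives the required LETS. ∎
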